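# Sample Complexity of Individualized Causal Effects when the Sparse Support Varies with the Network Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Chi, Hu and Zhang (2026) estimate individualized effects of $p$ binary treatments under interference. They assume that the response surface is sparse in the Walsh basis at each network configuration and Lipschitz across configurations. We determine how far their guarantee can be improved for exactly $s$-sparse, $L$-Lipschitz surfaces. Units are conditionally independent, outcomes are bounded, treatments are uniformly randomized, and configurations fill a $D$-dimensional space at a sufficiently fine resolution.

Up to powers of $\log(2s)$, estimating a treatment contrast to accuracy $\varepsilon$ takes $L^D\varepsilon^{-2-D}\min\{\Psi,2^p\}$ units, where
$$\Psi=s^2p+s^{2+D/2}\,p^{(1-D/2)_+}.$$
The earlier bound has $s^{2+D}p$ in place of $\Psi$. Thus the dimension of the configuration space must enter the exponent of the sparsity, but for $D\ge2$ this extra cost is free of $p$. When $p$ exceeds a constant multiple of $\log(2s)$, we also show that recovering the coefficients in $\ell_1$ costs $\Psi+s^{(3+D)/2}p$, and that the localized Lasso with its usual penalty needs at least $s^{2+D/2}p$ at every bandwidth, again up to logarithms. Our estimators are not computationally efficient.

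## 1. Introduction

Experiments on networks often assign each unit a *slate* of $p$ binary features, and a unit's outcome may depend on its neighbors' slates as well as its own. An individualized effect compares two slates within one local environment. There are $2^p$ slates and environments rarely repeat, so an estimator must pool information across both.

Lu et al. (2026) propose a way to do this. They describe environments by the rooted configurations of Auerbach and Tabord-Meehan (2021), assume smoothness in the configuration and Walsh sparsity in the slate, and fit a kernel-weighted Lasso. With bandwidth $h$ and effective sample size $n_{\rm eff}$, their Corollary 5.3 bounds the error of a contrast by a multiple of $s\sqrt{p/n_{\rm eff}}+sLh$, apart from nuisance terms. If a ball of radius $h$ holds about $Nh^D$ of the $N$ units, this bound reaches $\varepsilon$ at
$$N\asymp L^D\varepsilon^{-2-D}\,s^{2+D}p .$$
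They give no lower bound.

Three lines of work bear on whether this is optimal.

The first treats a single sparse vector. Collier, Comminges and Tsybakov (2017), Cai and Guo (2017), and Xie and Huang (2025) give minimax results for its linear functionals. Van Doornmalen et al. (2026) give tight bounds for learning one sparse Walsh polynomial in the uniform norm.

The second treats varying coefficients. Klopp and Pensky (2015) obtain minimax rates when the set of active covariates is fixed. Oprescu, Syrgkanis and Wu (2019) and Bodelet et al. (2026) analyze locally weighted Lasso estimators.

The third shows that a uniform approximation error can be amplified by the square root of the number of features (Du et al., 2020; Lattimore, Szepesvári and Weisz, 2020; Maran and Szepesvári, 2026). There the error is an arbitrary bounded function.

These results do not settle the question, because the model of Lu et al. combines two unusual features. Sparsity holds separately at each configuration, so the active interactions may change from one configuration to the next. Smoothness is imposed on responses, not on coefficients. As a result, the whole support can be replaced over a distance about $\sqrt s$ times shorter than the distance over which a contrast changes. This drives our lower bound. On the other hand, the difference between two nearby surfaces is both sparse and uniformly small, which forces its large frequencies to satisfy many short linear relations. This drives our upper bound.

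Our contributions, under the assumptions of Section 2, are the following.

- We determine the sample complexity of an individualized contrast under uniform randomization, for all $D>0$ and $1\le s\le2^p$, up to powers of $\log(2s)$. The upper bound holds for all slates at once and for any known design with overlap.
- For $p\gtrsim\log(2s)$ we do the same for $\ell_1$ recovery of the coefficients. If $D>1$ and $p\ge s$, this is polynomially harder than estimating every contrast. Bounding contrast error by coefficient error is then necessarily lossy.
- For $p\gtrsim\log(2s)$ we prove a larger lower bound for the localized Lasso with its usual penalty. It holds for every kernel and bandwidth, even with known nuisance functions.

The table lists sample sizes in units of $L^D\varepsilon^{-2-D}$, omitting logarithms, for $p\gtrsim\log(2s)$.

| | General case | $D=4,\ p=s$ |
|---|---|---|
| Bound of Lu et al. | $s^{2+D}p$ | $s^7$ |
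| Localized Lasso (lower bound) | $s^{2+D/2}p$ | $s^5$ |
| Coefficients in $\ell_1$ (minimax) | $\Psi+s^{(3+D)/2}p$ | $s^{4.5}$ |
| Contrasts (minimax) | $\Psi$ | $s^4$ |

## 2. Problem Formalization

A *frequency* is a set $S\subseteq[p]$, viewed as a vector in $\mathbb F_2^p$. Its Walsh character is $Z_S(t)=\prod_{l\in S}t_l$. For functions on $\{-1,1\}^p$, write
$$\langle v,w\rangle=2^{-p}\sum_tv(t)w(t),\qquad w[S]=\langle w,Z_S\rangle,\qquad \|w\|_*=\sum_S|w[S]| .$$
Thus $\|w\|_*$ is the $\ell_1$ norm of the coefficient vector. A function is *$m$-sparse* if it has at most $m$ nonzero coefficients. In that case Parseval's identity gives
$$\|w\|_\infty\le\|w\|_*\le\sqrt m\,\|w\|_\infty. \tag{1}$$

Let $(\mathcal G,\rho)$ be a metric space of configurations, with closed balls $B(g,h)$. A configuration may include covariates. It excludes the unit's own slate, which must be free to vary given the configuration. The mean response is $f(t;g)$, and $f_g=f(\cdot\,;g)$. Fix a target $g_0\in\mathcal G$. The own-treatment contrast between slates $t\ne t'$ is
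$$\theta(f)=f(t';g_0)-f(t;g_0).$$

**Assumption 2.1 (Known design with overlap).** The configurations $g_1,\dots,g_N\in\mathcal G$ are fixed, and the pairs $(T_j,Y_j)$ are independent. The slate $T_j$ has a known law $\pi_j$ with $\pi_j(t)\ge\kappa2^{-p}$ for all $t$, where $\kappa>0$. Moreover $|Y_j|\le1$ and $\mathbb E[Y_j\mid T_j]=f(T_j;g_j)$.

The *uniform design* is the case $\kappa=1$. In a network with independent assignment and independent outcome noise, the independence required here holds for focal units in the sense of Athey, Eckles and Imbens (2018). One selects units that lie outside each other's neighborhoods and conditions on all remaining slates. Then $N$ counts the selected units.

**Assumption 2.2 (Dimension of the configuration space).** There are $D>0$, $c_0\ge1$ and $h_{\min}>0$ such that, for all $g\in\mathcal G$ and $h\in[h_{\min},1]$,
$$c_0^{-1}Nh^D\le\#\{j:g_j\in B(g,h)\}\le c_0Nh^D .$$

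This fixes how the effective sample size grows with the bandwidth. The upper inequality holds automatically for $h>1$.

**Assumption 2.3 (Local sparsity and regularity).** The response belongs to the class $\mathcal F$ of functions $f$ with values in $[-1,1]$ such that every $f_g$ is $s$-sparse and $\|f_g-f_{g'}\|_\infty\le L\rho(g,g')$ for all $g,g'$. Here $1\le s\le2^p$.

These are Assumptions 2.2 and 2.4 of Lu et al., with a uniform Lipschitz constant and exact sparsity. Our lower bounds therefore also hold under approximate sparsity.

**Illustrative example.** Fix integers $D\ge1$ and $q\ge2$, and distinct slates $a_1,b_1,\dots,a_D,b_D$. For $x\in[q]^D$, form a star with $Dq$ leaves, of which $x_l$ receive $a_l$ and $q-x_l$ receive $b_l$. Take equally many disjoint stars of each type, and let the centers be the focal units. The radius-one distance of Lu et al. between types $x$ and $x'$ is $\|x-x'\|_1/(4Dq+4)$. Assumption 2.2 holds with $h_{\min}=1/q$ and $c_0$ depending only on $D$.

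**Conventions.** Put $\ell=\lceil\log_2(8s)\rceil$. Throughout, the accuracy $\varepsilon$ satisfies
$$50\,\ell\sqrt s\,Lh_{\min}\le\varepsilon\le\min\{1,L\}. \tag{2}$$
The left inequality says that Assumption 2.2 holds down to the scale on which supports can change. Define
$$\bar N=\frac{N\varepsilon^{2+D}}{L^D},\qquad \Psi=s^2p+s^{2+D/2}p^{(1-D/2)_+},\qquad \Psi_1=\Psi+s^{(3+D)/2}p .$$
Positive constants $c,C$, and those implied by $\asymp$, depend only on $D$ and $c_0$. They may change from line to line.

## 3. Identification

We first show that a small family of linear moments determines $f_{g_0}$ to accuracy $\varepsilon$.

Let $\mathcal I(h)=\{j:g_j\in B(g_0,h)\}$. A *moment of radius $h$ and width $m$* is a list $\phi=(\phi_j)_{j\in\mathcal I(h)}$ in which each $\phi_j$ is a sum of at most $m$ distinct characters with signs $\pm1$. Its value is
$$\phi(f)=\frac1{|\mathcal I(h)|}\sum_{j\in\mathcal I(h)}\langle\phi_j,f_{g_j}\rangle .$$
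Different units may use different characters, so a moment can follow a moving support.

Put $\eta=\varepsilon/(4\ell)$. A family of moments *separates* $f$ and $f'$ if it contains some $\phi$ with $|\phi(f)-\phi(f')|\ge\eta$.

**Proposition 3.1 (Separating surfaces).** *Under Assumption 2.2 and (2), there is a family $\Phi$ of moments, of radius $\varepsilon/(16\ell L)$ and a common width $m$, with*
$$m\log(2|\Phi|)\le C\ell^7\min\{\Psi,2^p\},$$
*that separates all $f,f'\in\mathcal F$ with $\|f_{g_0}-f'_{g_0}\|_\infty\ge\varepsilon$.*

**Proposition 3.2 (Separating coefficients).** *Under Assumption 2.2 and (2), there are families $\Phi_0,\dots,\Phi_J$, with $J<\ell$, whose union separates all $f,f'\in\mathcal F$ with $\|f_{g_0}-f'_{g_0}\|_*\ge\varepsilon$. The moments in $\Phi_i$ have width $2s$ and radius $2^{-i}\varepsilon/(32L)\ge h_{\min}$, and*
$$s\,2^{iD}\log(2\ell|\Phi_i|)\le C\ell^4\Psi_1 .$$

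To see the difficulty in Proposition 3.1, divide the ball into about $s^{D/2}$ cells on which the support is stable. Naming a support in each cell takes $sp$ bits, which leads to $s^{2+D/2}p$. Two ideas reduce this cost. First, most frequencies that enter between nearby cells are short sums of one another, and so are cheap to name. Second, we project $f-f'$ onto a carefully chosen subspace of frequencies. If its dimension is small, the remaining frequencies are cheap too. If its dimension is large, the support cannot move quickly, and fewer cells suffice.

## 4. Estimation

Each moment has the unbiased estimate
$$\hat\phi=\frac1{|\mathcal I(h)|}\sum_{j\in\mathcal I(h)}\frac{Y_j\,\phi_j(T_j)}{2^p\pi_j(T_j)} .$$
We use a minimum-distance fit in the manner of Yatracos (1985).

> **Algorithm 1 (Moment fitting).**
> **Input:** the data, the parameters $(s,L,\varepsilon)$, and a finite family of moments.
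> 1. Compute $\hat\phi$ for each moment in the family.
> 2. Choose $\hat f\in\mathcal F$ with $|\phi(\hat f)-\hat\phi|<\eta/2$ for all of them. If there is none, set $\hat f=0$.
>
> **Output:** the surface $\hat f_{g_0}$ and its plug-in contrasts.

Only finitely many values of $\hat f$ matter, and the constraints are open. The choice can therefore be made measurably from a countable dense set.

## 5. Theoretical analysis

All results in this section assume Assumptions 2.1–2.3 and (2). In the lower bounds the design is uniform and $Y_j\in\{-1,1\}$, so that $f$ determines the law $P_f$ of the data. Proofs are in the Appendix.

**Step 1: An upper bound for all contrasts at once.**

**Theorem 5.1.** *Let $0<\delta<1$. If*
$$\kappa\bar N\ge C\ell^{9+D}\min\{\Psi,2^p\}\log(2/\delta),$$
*then Algorithm 1, run with the family of Proposition 3.1, satisfies $\|\hat f_{g_0}-f_{g_0}\|_\infty<\varepsilon$ with probability at least $1-\delta$.*

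On this event every own-treatment contrast has error below $2\varepsilon$. Running the algorithm at two configurations gives the same accuracy, with probability at least $1-2\delta$, for the structural and joint contrasts of Lu et al.

**Step 2: A matching lower bound for one contrast.**

**Theorem 5.2.** *Let the design be uniform, fix any $t\ne t'$, and suppose that*
$$\bar N\le c\,\ell^{-1-D/2}\min\{\Psi,2^p\}.$$
*Then every estimator satisfies $\sup_{f\in\mathcal F}P_f(|\hat\theta-\theta(f)|\ge\varepsilon)\ge0.4$. Moreover, every confidence interval with coverage at least $0.95$ on $\mathcal F$ has length at least $2\varepsilon$ with probability at least $0.7$ when $f=0$.*

The construction explains the change of behavior at $D=2$. It uses $k$ treatment coordinates and draws a fresh random support in each of about $(1+s/k)^{D/2}$ cells. All of these supports produce the same contrast. For $k\gtrsim\ell$, the signal is undetectable until
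$$\bar N\asymp k\,s^2(1+s/k)^{D/2}.$$
A larger $k$ makes each support harder to find. It also makes two supports differ more in the uniform norm, so that fewer cells fit. In the range $k\le s$, the first effect dominates when $D<2$ and the second when $D>2$.

**Step 3: The cost of recovering coefficients.**

**Theorem 5.3.**

*(a) Let $0<\delta<1$. If $\kappa\bar N\ge C\ell^6\Psi_1\log(2/\delta)$, then Algorithm 1, run with the families of Proposition 3.2, satisfies $\|\hat f_{g_0}-f_{g_0}\|_*<\varepsilon$ with probability at least $1-\delta$.*

*(b) Let the design be uniform and $p\ge(4+D)\ell$. If $\bar N\le c\,\ell^{-1-D/2}\Psi_1$, then every estimator satisfies*
$$\sup_{f\in\mathcal F}P_f\big(\|\hat f_{g_0}-f_{g_0}\|_*\ge\varepsilon/2\big)\ge0.4 .$$

Lu et al. pass from coefficient error to contrast error by Hölder's inequality. For $D>1$ and $p\ge s$ we have $\Psi_1/\Psi\ge\frac12s^{\min\{D-1,1\}/2}$. In that range this step loses a power of $s$ for every estimator.

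**Step 4: The localized Lasso.**

Let $\omega_1,\dots,\omega_N\ge0$ be weights that sum to one and depend only on the configurations. Put $n_{\rm eff}=(\sum_j\omega_j^2)^{-1}$. Under the uniform design and with exact nuisance functions, the Lasso of Lu et al. minimizes
$$\sum_j\omega_j\Big(Y_j-f_{g_j}[\emptyset]-\sum_{S\ne\emptyset}\alpha_SZ_S(T_j)\Big)^2+\lambda\|\alpha\|_1, \tag{3}$$
with $\lambda$ of order $\sqrt{p/n_{\rm eff}}$.

**Theorem 5.4.** *Let the design be uniform and fix $t\ne t'$. Suppose that $p\ge C\ell$ and $\bar N\le c\,\ell^{-D/2}s^{2+D/2}p$. Then there is $f\in\mathcal F$ with $\theta(f)=2\varepsilon$ such that, for each choice of weights and each $\lambda\ge4\sqrt{p/n_{\rm eff}}$, the unique minimizer of (3) is $\alpha=0$ with $P_f$-probability at least $0.9$.*

The plug-in Lasso thus needs more units than Algorithm 1 by a factor of at least $\min\{s^{D/2},p^{\min\{1,D/2\}}\}$, up to logarithms.

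**Scope.** The upper and lower bounds differ by powers of $\log(2s)$, which we have not optimized. The upper bounds need exact sparsity, known $s$ and $L$, and known assignment probabilities. Algorithm 1 is an exhaustive search. The lower bounds do not cover adaptive designs.

## 6. Conclusion

When the sparse support may vary with the network configuration, localization and sparse estimation interact. Under our assumptions, and up to logarithms, the factor $s^{2+D}p$ of Lu et al. can be lowered to $\min\{\Psi,2^p\}$ and no further. The estimator that achieves this follows the support across configurations, which a kernel average does not do. Removing the logarithms and allowing unknown assignment probabilities remain open.

## Appendix A. Proofs for Section 3

### A.1 Notation and elementary facts

The *mass* of $w$ on a set $A$ of frequencies is $\sum_{S\in A}|w[S]|$.

**Packing.** Call a set *$h$-separated* if its points are at pairwise distance greater than $h$. Suppose that $2h_{\min}\le h\le\min\{r,2\}$. Then every $h$-separated set $\mathcal C\subseteq B(g,r)$ satisfies
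$$|\mathcal C|\le c_0^2(3r/h)^D. \tag{4}$$
Indeed, the balls of radius $h/2$ about its points are disjoint and lie in $B(g,3r/2)$, so (4) follows by counting units.

**Projection.** For a subspace $V\subseteq\mathbb F_2^p$, let $P_Vw=\sum_{S\in V}w[S]Z_S$. This is the average of the translates of $w$ over the annihilator of $V$. Hence $\|P_Vw\|_\infty\le\|w\|_\infty$.

**Interpolation.** For $1\le x\le4\sqrt s$,
$$s\,x^D\min\{sp,\,s^2x^{-2}\}\le C\Psi. \tag{5}$$
To see this, put $a=\min\{1,D/2\}$ and bound the minimum by $(sp)^{1-a}(s^2x^{-2})^a$. The left side of (5) is then at most $s^{2+a}p^{1-a}x^{D-2a}\le4^Ds^{2+D/2}p^{1-a}$.

### A.2 Two lemmas on bounded functions

For linearly independent frequencies, the first lemma is a classical Riesz-product estimate in the style of Méla (1982). Sanders (2019) uses a related polynomial argument, and Sanyal (2019) proves a related dimension bound for Boolean functions. We need a version that excludes only short linear relations. We obtain it by truncating the square root of the Riesz product.

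**Lemma A.1.** *Suppose that $\|w\|_\infty\le b$ and $\|w\|_*\le2\sqrt s\,b$. Let $n\ge2\ell$ be an integer. Let $A$ be a set of $q\ge1$ frequencies in which no nonempty subset of size at most $4n$ sums to zero. Then*
$$\sum_{S\in A}|w[S]|\le8\ell b\max\{1,\sqrt{q/n}\}.$$
*In particular, the mass of $w$ on any linearly independent set is at most $8\ell b$.*

*Proof.* Put $y_0=\frac12\min\{1,\sqrt{n/q}\}$ and let $|y|\le y_0$. On the auxiliary cube $\{-1,1\}^A$, with the uniform measure, define
$$G(x)=\prod_{S\in A}\sqrt{1+yx_S}=\prod_{S\in A}(a_0+a_1x_S).$$
Here $a_0^2+a_1^2=1$, $2a_0a_1=y$ and $a_0\ge|a_1|$. Thus $\|G\|_2=1$ and $a_1^2\le y^2/2$.

Let $H$ be the part of $G$ of degree at most $n$. Then $\|H\|_2\le1$, and
$$\|G-H\|_2^2\le2^{-n}(a_0^2+2a_1^2)^q\le2^{-n}e^{n/8}\le2^{-n/2}\le\frac1{8s}.$$
By Cauchy–Schwarz, $\mathbb E|G^2-H^2|\le s^{-1/2}$. The coefficient of $x_I=\prod_{S\in I}x_S$ in $G^2$ is $y^{|I|}$. Hence $H^2$ is a nonnegative function of degree at most $2n$ whose coefficient of $x_I$ is within $s^{-1/2}$ of $y^{|I|}$. Its constant coefficient is at most one.

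Now substitute $x_S=\sigma_SZ_S(t)$, where $\sigma_S\in\{-1,1\}$ satisfies $\sigma_Sw[S]=|w[S]|$. By hypothesis, the subsets $I\subseteq A$ with $|I|\le2n$ have distinct sums. This has two consequences.

- The mean of $H^2$ over $t$ equals its constant coefficient. Hence $|\langle w,H^2\rangle|\le b$.
- The numbers $\gamma_I=\langle w,x_I\rangle$ satisfy $\sum_{|I|\le2n}|\gamma_I|\le\|w\|_*\le2\sqrt s\,b$.

It follows that $\big|\sum_{|I|\le2n}y^{|I|}\gamma_I\big|\le3b$. The terms with $|I|>\ell$ contribute at most $2^{-\ell}\cdot2\sqrt s\,b\le b$. So the polynomial $\Pi(y)=\sum_{|I|\le\ell}y^{|I|}\gamma_I$ is bounded by $4b$ on $[-y_0,y_0]$.

Bernstein's inequality for polynomials states that $|\Pi'(0)|\le(\deg\Pi)\,y_0^{-1}\max_{|y|\le y_0}|\Pi(y)|$. Since $\Pi'(0)=\sum_{S\in A}|w[S]|$, the first claim follows. For the second, take $n\ge\max\{q,2\ell\}$. ∎

For a subspace $V$ and $Q\ge\sqrt s$, let $\mathcal A(V,Q)$ be the collection of sets $A\subseteq V$ with $|A|\le4s$ for which some function $w$ satisfies
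$$\|w\|_\infty\le Q,\qquad\|w\|_*\le2\sqrt s\,Q,\qquad|w[S]|\ge1\quad\text{for all }S\in A .$$

**Lemma A.2.** $\log|\mathcal A(V,Q)|\le C\min\{sp,\ \ell Q\dim V+\ell^4Q^2\}$.

*Proof.* There are at most $(2^p+1)^{4s}$ sets of size at most $4s$, which gives the first bound.

For the second, put $\Lambda=8\ell Q$ and $n_q=2\ell+\lceil\Lambda^2/q\rceil$. Let $A\in\mathcal A(V,Q)$. Every subset of $A$ of size $q>\Lambda$ contains a nonempty zero-sum set of size at most $4n_q$. Otherwise Lemma A.1 would give
$$q\le\Lambda\max\{1,\sqrt{q/n_q}\}<q .$$

Starting from $A$, repeatedly delete one element of such a zero-sum set, until at most $\Lambda$ elements remain. List the remaining elements first, and then the deleted ones in reverse order. For each $q>\Lambda$, the $q$-th element of this list is a sum of fewer than $4n_q$ earlier elements.

Each of the first $\lfloor\Lambda\rfloor$ elements has at most $2^{\dim V}$ possible values. For $q>\Lambda$, the $q$-th element has at most $q^{4n_q}\le2^{4\ell n_q}$ possible values given its predecessors. Therefore
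$$\log_2|\mathcal A(V,Q)|\le\log_2(4s+1)+\Lambda\dim V+4\ell\sum_{q\le4s}n_q\le C(\ell Q\dim V+\ell^2s+\ell^4Q^2).$$
Since $s\le Q^2$, this proves the lemma. ∎

### A.3 Proof of Proposition 3.1

Put $R=\eta/(4L)=\varepsilon/(16\ell L)$. Let $u=f-f'$, with $\|u_{g_0}\|_\infty\ge\varepsilon$. Each $u_g$ is $2s$-sparse, and $g\mapsto u_g$ is $2L$-Lipschitz. In particular,
$$\|u_g-u_{g_0}\|_\infty\le\eta/2\qquad\text{for }g\in B(g_0,R). \tag{6}$$

**Step 0: the dense case.** Suppose that $2^p<\Psi$. Since $\Psi\le2s^{2+D/2}p$, we have $p\le C\ell$. For each slate $t$, take the moment with $\phi_j=\sum_SZ_S(t)Z_S$ for all $j$. Its value at $u$ is the average of the numbers $u(t;g_j)$. By (6), one of these moments has $|\phi(u)|\ge\varepsilon-\eta/2\ge\eta$. Here $m=|\Phi|=2^p$, so the proposition holds.

From now on assume that $\Psi\le2^p$. We construct a family of width $m=2s$.

**Step 1: choosing a subspace.** For $0\le a\le\ell-1$, let
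$$\Theta_a=\max_{\dim V\le2^a}\|P_Vu_{g_0}\|_\infty,$$
and put $\Theta_{-1}=0$. Since $2^{\ell-1}\ge2s$, we have $\Theta_{\ell-1}\ge\varepsilon$. So some $a$ satisfies $\Theta_a-\Theta_{a-1}\ge\varepsilon/\ell=4\eta$.

Fix this $a$ and a subspace $V$ attaining $\Theta_a$. Put
$$r=2^a<8s,\qquad v_g=P_Vu_g,\qquad\Gamma=\min\{\sqrt{2s},\ 32\ell s/r\}>1 .$$
The functions $v_g$ are again $2s$-sparse and $2L$-Lipschitz in $g$.

**Step 2: stable sets of frequencies.** We claim that for each $g\in B(g_0,R)$ there is a subset $A_g$ of the support of $v_g$ such that:

1. $|v_g[S]|\ge\eta/(2s)$ for all $S\in A_g$;
2. $v_g$ has mass at least $2\eta$ on $A_g$;
3. every $4s$-sparse function $w$ has mass at most $\Gamma\|w\|_\infty$ on $A_g$.

It suffices to find a subset of the support that has mass at least $3\eta$ and satisfies property 3. Deleting the coefficients smaller than $\eta/(2s)$ then costs at most $\eta$. Note also that, by Cauchy–Schwarz, any set of at most $2s$ frequencies satisfies property 3 with $\sqrt{2s}$ in place of $\Gamma$.

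If $a=0$, then $\Gamma=\sqrt{2s}$ and we take the whole support. By (6), its mass is at least $\|v_g\|_\infty\ge4\eta-\eta/2$.

If $a\ge1$, remove linearly independent sets of size $r/2$ from the support for as long as possible. At most $4s/r$ sets are removed. The remaining frequencies span a subspace $U\subseteq V$ of dimension less than $r/2$. The removed frequencies include all of the support outside $U$. By (6), their mass is therefore at least
$$\|P_Vu_g-P_Uu_g\|_*\ge\|P_Vu_g\|_\infty-\|P_Uu_g\|_\infty\ge\Theta_a-\Theta_{a-1}-\eta\ge3\eta .$$
By (1) and Lemma A.1, a $4s$-sparse $w$ has mass at most $8\ell\|w\|_\infty$ on each removed set. Its mass on their union is at most $(32\ell s/r)\|w\|_\infty$. This proves the claim.

**Step 3: a separating moment.** The following nets are fixed in advance, independently of $u$. Let $h_i=2^{1-i}R$ and $\mathcal C_0=\{g_0\}$. For each $i\ge1$ with $2^i<2\sqrt{2s}$, let $\mathcal C_i$ be a maximal $h_i$-separated subset of $B(g_0,R)$. By (2), $h_i>R/\sqrt{2s}\ge2h_{\min}$. So (4) gives $|\mathcal C_i|\le C2^{iD}$.

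Assign to each $z\in\mathcal C_i$ a parent $z^-\in\mathcal C_{i-1}$ within distance $h_{i-1}$. Assign to each $j\in\mathcal I(R)$ a point $z_i(j)\in\mathcal C_i$ within distance $h_i$ of $g_j$.

Now let $J=\lceil\log_2\Gamma\rceil$, so that $1\le J\le\ell$ and $\Gamma\le2^J<2\Gamma$. For $j\in\mathcal I(R)$ and $z=z_J(j)$, define
$$\phi_j=\sum_{S\in A_z}\operatorname{sign}(v_z[S])\,Z_S . \tag{7}$$
Since $A_z\subseteq V$, properties 2 and 3 give
$$\langle\phi_j,u_{g_j}\rangle=\langle\phi_j,v_{g_j}\rangle\ge2\eta-\Gamma\|v_{g_j}-v_z\|_\infty\ge2\eta-2L\Gamma h_J\ge\eta .$$
Hence $\phi(u)\ge\eta$. Let $\Phi$ be the set of all moments that arise in this way from pairs $f,f'$ as in the proposition. It remains to count them.

**Step 4: counting.** Let $E_{g_0}$, at level $0$, be the support of $v_{g_0}$. For $1\le i\le J$ and $z\in\mathcal C_i$, define, at level $i$,
$$E_z=\{S:|(v_z-v_{z^-})[S]|\ge\eta/(2s\ell)\}.$$
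The increment $v_z-v_{z^-}$ is $4s$-sparse and bounded by $2Lh_{i-1}=2^{1-i}\eta$. Rescaling it and using (1) shows that $E_z\in\mathcal A(V,Q_i)$, where
$$Q_i=4s\ell\,2^{-i}>2s\ell/\Gamma\ge\max\{\sqrt s,\ r/16\}.$$
In particular $\dim V\le16Q_i$, which is the purpose of Steps 1 and 2. Lemma A.2 now gives
$$\log|\mathcal A(V,Q_i)|\le C\ell^6\min\{sp,\,s^24^{-i}\}.$$

Let $z\in\mathcal C_J$. The function $v_z$ is the sum of $v_{g_0}$ and $J\le\ell$ increments. By property 1, every $S\in A_z$ therefore lies in one of the sets $E_{z'}$ along the chain of parents from $z$ to $g_0$. These sets have at most $6s\ell$ elements in total.

The moment (7) is thus determined by the following choices.

- The integer $J$, the subspace $V$ of dimension less than $8s$, and the set $E_{g_0}$. There are at most $e^{Csp}$ possibilities.
- A set $E_z\in\mathcal A(V,Q_i)$ for each $1\le i\le J$ and $z\in\mathcal C_i$.
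- A signed subset of a known list for each $z\in\mathcal C_J$. There are at most $3^{6s\ell}$ possibilities for each $z$.

Using (5) and $2^J<2\sqrt{2s}$, we conclude that
$$s\log(2|\Phi|)\le C\Big(s^2p+\ell^6\sum_{i\ge1:\ 2^i<2\sqrt{2s}}s\,2^{iD}\min\{sp,s^24^{-i}\}+\ell s^{2+D/2}\Big)\le C\ell^7\Psi .$$
∎

### A.4 Proof of Proposition 3.2

Let $J=\lceil\log_2\sqrt s\rceil<\ell$ and $h_i=2^{-i}\varepsilon/(32L)$ for $0\le i\le J$. By (2), $h_i\ge h_{\min}$.

The family $\Phi_i$ consists of the moments of radius $h_i$ in which all units use the same signed set $A$, with $|A|\le2s$. For $i\ge1$ we also require $A\in\mathcal A(\mathbb F_2^p,2^{1-i}s)$. Since $4^i<4s$, Lemma A.2 gives
$$\log(2\ell|\Phi_i|)\le C\big(\ell sp\,2^{-i}+\ell^4\min\{sp,s^24^{-i}\}\big).$$
This also holds for $i=0$, by direct counting. Multiply by $s2^{iD}$, and use (5) together with $2^{i(D-1)}\le C\max\{1,s^{(D-1)/2}\}$. This gives the stated size bound.

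Now let $u=f-f'$, with $\|u_{g_0}\|_*\ge\varepsilon$. Let $w_i$ be the average of $u_{g_j}-u_{g_0}$ over $j\in\mathcal I(h_i)$, and put $b_i=2^{-i}\varepsilon/16$. By (1) and convexity,
$$\|w_i\|_\infty\le b_i,\qquad\|w_i\|_*\le2\sqrt s\,b_i .$$
In particular, $\|w_J\|_*\le\varepsilon/8$.

The frequencies with $|u_{g_0}[S]|\ge\varepsilon/(8s)$ carry mass at least $3\varepsilon/4$ of $u_{g_0}$. Say that such a frequency *survives* at level $i$ if $|w_i[S]|\le|u_{g_0}[S]|/2$. Those that do not survive at level $J$ carry mass at most $2\|w_J\|_*\le\varepsilon/4$. Let $A_i$ be the set of frequencies whose smallest surviving level is $i$. Then some $A_i$ carries mass at least $\varepsilon/(2\ell)$.

Take the moment of radius $h_i$ that uses $A_i$ with the signs of $u_{g_0}$. By survival, $\phi(u)\ge\varepsilon/(4\ell)=\eta$. If $i\ge1$, every $S\in A_i$ fails to survive at level $i-1$, so $|w_{i-1}[S]|\ge\varepsilon/(16s)$. The function $16s\,w_{i-1}/\varepsilon$ then shows that $A_i\in\mathcal A(\mathbb F_2^p,2^{1-i}s)$. Hence $\phi\in\Phi_i$. ∎

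## Appendix B. Proofs for Section 5

### B.1 Proofs of Theorems 5.1 and 5.3(a)

Consider a moment of width $m$ and radius $h\in[h_{\min},1]$. Each summand of $\hat\phi$ is bounded in absolute value by $m/\kappa$. Its second moment is at most $\langle\phi_j,\phi_j\rangle/\kappa\le m/\kappa$. Since $\eta\le1$, Bernstein's inequality for independent sums gives
$$P\big(|\hat\phi-\phi(f)|\ge\eta/2\big)\le2\exp\Big(-\frac{\kappa Nh^D\eta^2}{12c_0m}\Big).$$

In Theorem 5.1, the quantity in the exponent is at least $c\kappa\bar N\ell^{-2-D}/m$. By Proposition 3.1, this exceeds $\log(2|\Phi|/\delta)$.

In Theorem 5.3(a), the corresponding quantity for $\Phi_i$ is at least $c\kappa\bar N\ell^{-2}2^{-iD}/s$. By Proposition 3.2, this exceeds $\log(2\ell|\Phi_i|/\delta)$.

In both cases, with probability at least $1-\delta$, every moment is estimated with error below $\eta/2$. On that event $f$ is feasible in Algorithm 1, so the output satisfies $|\phi(\hat f)-\phi(f)|<\eta$ for every $\phi$. The family does not separate $\hat f$ and $f$, and the relevant proposition gives the claim. ∎

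### B.2 Surfaces with a moving support

Within one cell we use the random-support prior familiar from Collier et al. (2017). To join different cells, we use the fact that random sets of characters have small bias (Alon and Roichman, 1994).

We need two results of Hoeffding (1963, Theorem 4 and Section 6) on sampling without replacement. First, the expectation of a continuous convex function of the sample sum is at most its value under sampling with replacement. Second, the mean of $m$ sampled values in $[-1,1]$ deviates from its expectation by more than $\beta$ with probability at most $2e^{-m\beta^2/2}$.

**Step 1: building blocks.** Fix an integer $k$ with $\max\{1,\log_2s\}\le k\le p$, and put
$$W_k=s^2(1+s/k)^{D/2}.$$
Choose $k$ coordinates, including one on which $t$ and $t'$ differ. Let $\Xi$ be the collection of subsets $S$ of these coordinates with $Z_S(t)\ne Z_S(t')$. Then $|\Xi|=2^{k-1}$ and $\emptyset\notin\Xi$. For nonempty $A\subseteq\Xi$, define
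$$F_A=\frac1{|A|}\sum_{S\in A}Z_S(t')Z_S .$$
For every such $A$ we have $F_A(t')=1$, $F_A(t)=-1$ and $\|F_A\|_\infty=1$.

**Step 2: cells.** In this section let $R=2\varepsilon/L$ and $K=\lceil c_0^26^D\rceil\ge2$. Choose $C_1\ge1$, depending only on $D$ and $c_0$, so that
$$2c_0^2\,2^{k(1+D/2)}e^{-C_1k/2}\le0.1\qquad\text{for all }k\ge1 .$$

- If $s\ge32K^3C_1k$, put $m=\lfloor s/K\rfloor$, $\beta=\sqrt{C_1k/m}$ and $h=4K\beta R$. Then $h\le R$. Let $\mathcal C$ be a maximal $h$-separated subset of $B(g_0,R)$.
- Otherwise, put $m=\lceil s/2\rceil$, $h=R$ and $\mathcal C=\{g_0\}$.

In both cases $m\le|\Xi|$, $m\asymp s$ and $h\asymp R(1+s/k)^{-1/2}$. Also $h\ge R/\sqrt s\ge2h_{\min}$.

Let $M=|\mathcal C|$. Let $n_h=c_0N(2h)^D$, which bounds the number of units in any ball of radius $2h$. By (4),
$$Mm^2\le CW_k,\qquad\mu:=\frac{\varepsilon^2n_h}{m^2}\le\frac{C\bar N}{W_k}. \tag{8}$$

For $z\in\mathcal C$, put $\psi_z(g)=(2-\rho(g,z)/h)_+$. On $B(g_0,R)$ these functions sum to at least one. By (4), at most $K$ of them are nonzero at any point. Let $\varphi_z=\psi_z/\sum_{z'}\psi_{z'}$ on this ball, and $\varphi_z=0$ outside it. For $g,g'$ in the ball,
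$$\sum_z|\varphi_z(g)-\varphi_z(g')|\le2\sum_z|\psi_z(g)-\psi_z(g')|\le4K\rho(g,g')/h. \tag{9}$$

**Step 3: the random surface.** Draw independent uniform $m$-subsets $A_z\subseteq\Xi$, one for each $z\in\mathcal C$, and set
$$f_g=\varepsilon\Big(1-\frac{\rho(g,g_0)}R\Big)_+H_g,\qquad H_g=\sum_z\varphi_z(g)F_{A_z}. \tag{10}$$
For every draw, $f_g$ is $s$-sparse, $|f|\le\varepsilon\le1$, and $\theta(f)=2\varepsilon$.

**Lemma B.1.** *The function (10) belongs to $\mathcal F$ with probability at least $0.9$.*

*Proof.* It suffices to show that $g\mapsto H_g$ is $(1/R)$-Lipschitz on $B(g_0,R)$. Then $f$ has Lipschitz constant $2\varepsilon/R=L$ on the ball. For $g$ inside the ball and $g'$ outside it, we have $f_{g'}=0$ and $\|f_g\|_\infty\le\varepsilon\rho(g,g')/R$.

In the second case of Step 2, $H_g$ is constant on the ball. In the first case, (4) gives $M\le c_0^2s^{D/2}\le c_0^22^{kD/2}$. Each $F_{A_z}$ has expectation $F_\Xi$ and depends on only $k$ coordinates. By Hoeffding's bound, we have $\|F_{A_z}-F_\Xi\|_\infty\le\beta$ for all $z$, except with probability at most $2M2^ke^{-C_1k/2}\le0.1$. On that event, (9) gives
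$$\|H_g-H_{g'}\|_\infty=\Big\|\sum_z\big(\varphi_z(g)-\varphi_z(g')\big)(F_{A_z}-F_\Xi)\Big\|_\infty\le\frac{4K\beta}h\rho(g,g')=\frac{\rho(g,g')}R .$$
∎

**Lemma B.2.** *Let $\bar P$ be the average of $P_f$ over the draw (10), and let $P_0$ be the law for $f=0$. If $\bar N\le cW_k\log(1+2^k/W_k)$, then $\mathrm{TV}(\bar P,P_0)\le0.1$.*

*Proof.* The likelihood ratio of $P_f$ to $P_0$ is $\prod_j(1+Y_jf(T_j;g_j))$. Let $f'$ be an independent copy of $f$, built from sets $A'_z$. Since $\langle F_A,F_{A'}\rangle=|A\cap A'|/m^2$,
$$1+\chi^2(\bar P,P_0)=\mathbb E\prod_j\big(1+\langle f_{g_j},f'_{g_j}\rangle\big)\le\mathbb E\exp\Big(\sum_z\sum_{S\in A_z}x_z(S)\Big),$$
where
$$x_z(S)=\frac{\varepsilon^2}{m^2}\sum_j\varphi_z(g_j)\sum_{z'}\varphi_{z'}(g_j)\,\mathbf 1\{S\in A'_{z'}\}.$$
We have $0\le x_z(S)\le\mu$ and $\sum_Sx_z(S)\le m\mu$.

Condition on the sets $A'_{z'}$. Compare with sampling with replacement, and use $e^x\le1+x(e^\mu-1)/\mu$ on $[0,\mu]$. This gives
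$$\mathbb E\exp\Big(\sum_{S\in A_z}x_z(S)\Big)\le\Big(\frac1{|\Xi|}\sum_{S\in\Xi}e^{x_z(S)}\Big)^m\le\exp\Big(\frac{m^2(e^\mu-1)}{|\Xi|}\Big).$$
The sets $A_z$ are independent, so (8) yields $\log(1+\chi^2)\le CW_k2^{-k}(e^\mu-1)$.

By (8) and the hypothesis, $\mu\le c'\log(1+2^k/W_k)$, where $c'\le1$ can be made as small as we wish. Then $e^\mu-1\le c'2^k/W_k$. For small $c'$ we obtain $\chi^2\le0.04$, and hence $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le0.1$. ∎

### B.3 Proof of Theorem 5.2

**Step 1: choosing $k$.** We check that the hypothesis of Lemma B.2 holds for some $k$. Put $k_0=\lceil(4+D)\ell\rceil$, and note that $W_k\le(2s)^{2+D/2}\le2^{k_0/2}$.

Suppose that $p\ge k_0$. For $k\in\{k_0,p\}$ we have $\log(1+2^k/W_k)\ge ck$. Moreover,
$$\max\{pW_p,\,k_0W_{k_0}\}\ge\max\big\{s^2p,\ s^{2+D/2}p^{1-D/2},\ s^{2+D/2}k_0^{-D/2}\big\}\ge c\,\ell^{-D/2}\Psi .$$
So Lemma B.2 applies whenever $\bar N\le c\,\ell^{-D/2}\Psi$.

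Suppose that $p<k_0$, and take $k=p$. Then $W_p\log(1+2^p/W_p)\ge\frac12\min\{W_p,2^p\}$, and $W_p\ge\Psi/(2p^{1+D/2})\ge c\,\ell^{-1-D/2}\Psi$. Again Lemma B.2 applies.

**Step 2: estimation.** By Lemma B.2, $P_0(\hat\theta\ge\varepsilon)+\bar P(\hat\theta<\varepsilon)\ge0.9$. By Lemma B.1, some $f\in\mathcal F$ with $\theta(f)=2\varepsilon$ then satisfies
$$P_0(\hat\theta\ge\varepsilon)+P_f(\hat\theta<\varepsilon)\ge0.8 .$$
One of these two error probabilities is at least $0.4$.

**Step 3: intervals.** An interval with coverage $0.95$ on $\mathcal F$ contains $2\varepsilon$ with $\bar P$-probability at least $0.85$. It therefore does so with $P_0$-probability at least $0.75$. Under $P_0$ it contains both $0$ and $2\varepsilon$ with probability at least $0.7$. ∎

### B.4 Proof of Theorem 5.3(b)

The error of a plug-in contrast is at most $2\|\hat f_{g_0}-f_{g_0}\|_*$. Since $p\ge k_0$, Section B.3 proves the claim when $\bar N\le c\,\ell^{-D/2}\Psi$. It remains to prove it when $\bar N\le c\,s^{(3+D)/2}p$. We use the addressing function, the standard example of a sparse Boolean function whose frequencies span a large subspace (see Sanyal, 2019).

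Let $m=2^a$ be the largest power of two with $m^2\le s$. Write a slate as $(x,y)$, with $x\in\{-1,1\}^a$ and $y\in\{-1,1\}^{p-a}$. Split the frequencies of the $y$-coordinates into $m$ classes $\Xi_x$, each of size $q=2^{p-2a}\ge2^{p/2}$. For $\mathbf S=(S_x)_x\in\prod_x\Xi_x$, put
$$F_{\mathbf S}(x,y)=Z_{S_x}(y),\qquad f^{\mathbf S}_g=\big(\varepsilon/m-L\rho(g,g_0)\big)_+F_{\mathbf S}.$$

The indicator of one value of $x$ has $m$ Walsh coefficients, each of modulus $1/m$. So $F_{\mathbf S}$ has $m^2$ nonzero coefficients, each of modulus $1/m$. Since $|F_{\mathbf S}|=1$, we have $f^{\mathbf S}\in\mathcal F$. Also, $\|F_{\mathbf S}-F_{\mathbf S'}\|_*$ is twice the Hamming distance between $\mathbf S$ and $\mathbf S'$.

A Hamming ball of radius less than $m/2$ has at most $2^mq^{m/2}$ points. Greedy selection therefore gives a code with minimum distance at least $m/2$ and size
$$M\ge(\sqrt q/2)^m\ge2^{mp/6}\ge4,$$
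where we used $p\ge12$. The corresponding surfaces at $g_0$ are at least $\varepsilon$ apart in $\|\cdot\|_*$.

Bound the Kullback–Leibler divergence for each unit by its $\chi^2$ divergence. Since $\varepsilon/(mL)\ge h_{\min}$,
$$\mathrm{KL}(P_{f^{\mathbf S}}\,\|\,P_0)\le\sum_j\langle f^{\mathbf S}_{g_j},f^{\mathbf S}_{g_j}\rangle\le c_0\bar Nm^{-2-D}.$$
Because $m>\sqrt s/2$, this is at most $0.1\log M$ when $\bar N\le c\,s^{(3+D)/2}p$.

By Fano's inequality, every rule for identifying the codeword has maximal error probability at least $1-(0.1\log M+\log2)/\log M\ge0.4$. An estimate within $\varepsilon/2$ of the truth identifies the codeword, so the claim follows. ∎

### B.5 Proof of Theorem 5.4

Use (10) with $k=\lceil C_2\ell\rceil\le p$. By (8), the probability that two of the sets $A_z$ intersect is at most
$$(Mm)^2/2^{k-1}\le Cs^{2+D}2^{-k}.$$
This is at most $1/2$ if $C_2$ is large enough. By Lemma B.1, we may therefore fix a draw for which $f\in\mathcal F$ and the sets $A_z$ are pairwise disjoint. For this $f$ we have $\theta(f)=2\varepsilon$ and $f_g[\emptyset]=0$ for all $g$.

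Put $X_S=\sum_j\omega_jY_jZ_S(T_j)$. Each frequency occurs in at most one cell. It thus has a nonzero coefficient for at most $n_h$ units, and that coefficient has modulus at most $\varepsilon/m$. By Cauchy–Schwarz,
$$|\mathbb EX_S|\le\frac\varepsilon m\sqrt{\frac{n_h}{n_{\rm eff}}}=\sqrt{\frac\mu{n_{\rm eff}}} .$$
Since $W_k\ge c\,\ell^{-D/2}s^{2+D/2}$, the hypothesis on $\bar N$ and (8) give $\mu\le p/9$.

Hoeffding's inequality for independent bounded variables and a union bound give
$$P_f\Big(\max_S|X_S-\mathbb EX_S|>\tfrac32\sqrt{p/n_{\rm eff}}\Big)\le2^{p+1}e^{-9p/8}\le0.1,$$
as we may assume $p\ge12$. Outside this event,
$$\max_S|X_S|\le\tfrac{11}6\sqrt{p/n_{\rm eff}}<\lambda/2 .$$
Expanding the square in (3) shows that the objective at $\alpha$ exceeds its value at zero by at least $(\lambda-2\max_S|X_S|)\|\alpha\|_1$. This is positive for every $\alpha\ne0$. ∎
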